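# Constraint-Driven Clustering with a Variance Range: Matching Approximation Bounds unless FPT = W[1]

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Constraint-Driven Clustering (CDC), introduced by Ge, Ester, Jin and Davidson, partitions $n$ points into any number of clusters, each with at least $Sig$ points and variance at least $Var$. These constraints are meant to produce balanced clusters, and the authors suggest replacing minimum values by ranges. We determine how narrow a variance range an efficient algorithm can guarantee, when variance is measured about the cluster mean and both lower bounds must hold exactly.

Let $\Gamma=\min\{\sqrt n,\,n/Sig\}$. We give a polynomial-time $O(\Gamma)$-approximation for the largest cluster variance, for all constraint values and all dimensions. Our main result is a matching lower bound. It holds in the plane, with coordinates in binary, for $Sig=\lceil n^\beta\rceil$ and every fixed rational $\beta\in[0,1)$. Unless FPT = W[1], the ratio $\Gamma$ cannot be improved by any computable, nondecreasing, unbounded factor. For every fixed $\delta>0$, ratio $\Gamma^{1-\delta}$ is NP-hard. In particular, with a variance constraint alone, the threshold is $\Theta(\sqrt n)$ unless FPT = W[1].

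**Categories and Subject Descriptors:** F.2.2 [Nonnumerical Algorithms and Problems]

**General Terms:** Algorithms, Theory

**Keywords:** Constrained clustering, Variance ranges, Inapproximability

## 1. INTRODUCTION

An application of clustering often knows what a usable cluster looks like without knowing how many clusters there should be. The CDC model of Ge et al. [8] addresses this situation. The user supplies a minimum size $Sig$ and a minimum variance $Var$, and the number of clusters is free. The two applications behind that model show why both ends of the variance matter.

**Energy Aware Sensor Networks.** The variance of a cluster measures the average transmission energy of its sensors. A lower bound alone does not spread energy consumption evenly, since one cluster may lie far above it.

**Privacy Preservation.** A minimum variance limits how well a published mean predicts individual records, so it must hold exactly. A very large variance makes the published mean useless.

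For cluster sizes, an upper bound comes for free. With a size constraint alone, some optimal clustering has all sizes in $[Sig,2Sig-1]$ [8, Lemma 4.1]. The CD-Tree of [8] treats variance similarly and caps the variance of its leaves at $2Var$, although no cap is proved for the final clusters. Constraint ranges are proposed there as future work.

We ask how far this can be taken. If a valid clustering with all variances in $[Var,U]$ exists, how close to $U$ can an efficient algorithm stay? With $\Gamma=\min\{\sqrt n,n/Sig\}$, we obtain three results.

(1) In the plane, with binary coordinates and $Sig=\lceil n^\beta\rceil$ for fixed rational $\beta\in[0,1)$, it is NP-hard to distinguish instances that admit the range $[Var,(1+\delta)Var]$ from instances that force a variance of at least $\Gamma^{1-\delta}Var$. Here $\delta>0$ is any constant.

(2) On the same class of instances, no polynomial-time algorithm has ratio $\Gamma/g(n)$ for a computable, nondecreasing, unbounded $g$, unless FPT = W[1].

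(3) Ratio $O(\Gamma)$ is attainable in polynomial time for every $Sig$, $Var$ and dimension.

Thus, unless P = NP, no efficient refinement of the CD-Tree can guarantee the range $[Var,2Var]$ whenever it is attainable. For $Sig=1$ it cannot even guarantee $[Var,n^{0.49}Var]$ on those inputs.

Section 2 reviews earlier work. Section 3 proves the lower bounds, Section 4 gives the algorithm, and Section 5 concludes.

## 2. RELATED WORK

**Variance Constraints.** The planar reduction sketched in [8, Theorem 3.3] asks for total cost $n\cdot Var$, which forces every variance to equal $Var$. It therefore addresses the exact case $U=Var$, but it claims no gap. Kel'manov, Pyatkin and Khandeev [9] prove NP-completeness of splitting a point set into two clusters with balanced variances. These are the closest results known to us. We know of no earlier approximation bound for a variance range.

**Minimum Size Constraints.** Minimizing the sum of squares under a size constraint is known as microaggregation. It is NP-hard in the plane for every $Sig\ge3$ (see [11]). Minimizing the largest radius under a size constraint admits a 2-approximation [1]. Arutyunova and Schmidt [2] illustrate how a hard size bound can force a whole group to move although only one point is missing. Our lower bound creates a similar effect with variance.

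**Techniques.** Cevallos, Eisenbrand and Morell [3] prove that choosing a subset of given size and maximum variance is NP-hard in $\mathbb R^3$. We borrow from that work the idea that, on a sphere, maximum variance means zero sum. Our reduction makes such a set indivisible exactly on no-instances, and turns indivisibility into a polynomial gap. Our algorithm uses greedy selection of densest balls, in the style of [4], and the rounding theorem of Lenstra, Shmoys and Tardos [10].

## 3. PROBLEM DEFINITION AND COMPLEXITY ANALYSIS

### 3.1 The Range-CDC Problem

Points have rational coordinates and may coincide. For a nonempty set $C$ with mean $\mu(C)$, let
$$S(C)=\sum_{x\in C}\|x-\mu(C)\|^2,\qquad \mathrm{var}(C)=S(C)/|C|.$$

**Definition 1 (Range-CDC).** The input is a collection $P$ of $n$ points in $\mathbb R^d$, an integer $1\le Sig\le n$, and a rational $Var\ge0$. A partition of $P$ is *valid* if every cluster $C$ has $|C|\ge Sig$ and $\mathrm{var}(C)\ge Var$. The task is to find a valid partition that minimizes the largest cluster variance. This minimum is denoted by $OPT$.

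So the range $[Var,U]$ is attainable exactly when $OPT\le U$. Throughout, we write
$$h=\max\{\sqrt n,Sig\},\qquad \Gamma=n/h=\min\{\sqrt n,n/Sig\}.$$

We use two standard identities. For any point $c$ and disjoint nonempty sets $X,Y$,
$$\sum_{x\in C}\|x-c\|^2=S(C)+|C|\,\|\mu(C)-c\|^2,\tag{1}$$
$$S(X\cup Y)=S(X)+S(Y)+\frac{|X||Y|}{|X|+|Y|}\|\mu(X)-\mu(Y)\|^2.\tag{2}$$

By (2), $S$ is monotone under inclusion, and so $\mathrm{diam}(C)^2\le2S(C)$. Also, a disjoint union of sets of variance at least $Var$ has variance at least $Var$. Hence a valid partition exists if and only if $\mathrm{var}(P)\ge Var$. We consider only such instances.

### 3.2 Complexity Analysis

**Theorem 3.1.** *Fix $d\ge2$ and a rational $\beta\in[0,1)$. Consider Range-CDC in $\mathbb R^d$ with binary coordinates and $Sig=\lceil n^\beta\rceil$.*

*(a) For every fixed $0<\delta<1$, it is NP-hard to distinguish $OPT\le(1+\delta)Var$ from $OPT\ge\Gamma^{1-\delta}Var$.*

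*(b) Let $g$ be computable, nondecreasing and unbounded. Unless FPT = W[1], no polynomial-time algorithm has approximation ratio $\Gamma/g(n)$ for all large $n$.*

Applying (a) with $\delta/2$ shows that ratio $\Gamma^{1-\delta}$ is NP-hard. We reduce from the following problem.

**Definition 2 (SIZED SUM).** Given $v_1,\dots,v_N,\tau\in\mathbb Z_{\ge0}^{e}$ and $1\le t\le N$, decide whether $\sum_{i\in I}v_i=\tau$ for some index set $I$ of size $t$.

For $e=1$, with numbers in binary, this problem is NP-hard, even when $t=N/2$ [7, Problem SP12]. It is also W[1]-hard with parameter $t$ [5].

The first step is a set that satisfies the variance constraint but can spare points only on yes-instances.

**Lemma 3.2.** *Given an instance of SIZED SUM and an even $a\ge2N+4$, one can construct $a$ points $A\subset\mathbb R^{e+1}$, with first coordinates at most $1$, and a number $0<\eta\le1/(8a)$ with the following properties for $Var=1-4\eta^2$.*

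1. *On a yes-instance, some $C\subset A$ with $|C|=2t+2$ has both $\mathrm{var}(C)$ and $\mathrm{var}(A\setminus C)$ in $[1-\eta^2,1+\eta^2]$.*
2. *On a no-instance, every nonempty proper subset of $A$ has variance less than $Var$.*

*The construction takes time polynomial in $a$ and the instance length.*

**Proof.** Let $u$ be the first unit vector of $\mathbb Z^e$, and let $L$ be one plus the first coordinate of $\tau+\sum_iv_i$. Each point receives a sign $\xi\in\{-1,1\}$ and a label $w\in\mathbb Z^e$.

There are $a/2$ negative points, all labeled $0$. The $a/2$ positive points are:

- $N$ *item points*, labeled $v_i+Lu$;
- one *target point*, labeled $-\tau-tLu$;
- $a/2-N-2$ *padding points*, labeled $(t+1)Lu$;
- one *closing point*, whose label makes all labels sum to zero.

Call a nonempty subset *null* if its signs sum to zero and its labels sum to zero. The set $A$ is null, and so is the complement of any null proper subset.

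A solution $I$ gives a null set of size $2t+2$. It consists of the items in $I$, the target point and $t+1$ negative points.

Conversely, let $C$ be a null proper subset. By taking complements, assume that it omits the closing point. It contains a positive point, and item and padding labels have positive first coordinates, so it contains the target point. It contains no padding point, since $(t+1)L>\tau_1+tL$. If $I$ indexes its items, then
$$(|I|-t)Lu=\tau-\sum_{i\in I}v_i.$$
The first coordinate on the right has absolute value less than $L$. Thus $|I|=t$, and $I$ is a solution.

It remains to place the points so that variance detects null sets. Let $M$ be the largest squared norm of a label. Put $\lambda=1/(2aM)$ and $\eta=\lambda^2M/2=\lambda/(4a)$. Place the point with sign $\xi$ and label $w$ at
$$\bigl(\xi\,(1-\lambda^2\|w\|^2/2),\ \lambda w\bigr).$$
Its first coordinate is within $\eta$ of $\xi$. Its squared norm is $1+(\lambda^2\|w\|^2/2)^2\in[1,1+\eta^2]$. By (1), every nonempty $C\subseteq A$ satisfies
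$$1-\|\mu(C)\|^2\le \mathrm{var}(C)\le1+\eta^2-\|\mu(C)\|^2.$$

If $C$ is null, then $\|\mu(C)\|\le\eta$, which gives property 1. If its labels have nonzero sum, then $\|\mu(C)\|\ge\lambda/a=4\eta$. If its signs have nonzero sum, then $\|\mu(C)\|\ge1/a-\eta\ge4\eta$. So every non-null set has variance at most $1-15\eta^2$, which gives property 2. □

Next we add a large distant group, which can meet the variance constraint only by taking points from $A$.

**Lemma 3.3.** *Take an instance of SIZED SUM and integers $n,Sig$ with $\sqrt n\ge N+2$ and $\Gamma\ge100(t+1)$. In time polynomial in $n$ and the instance length, one can construct a Range-CDC instance with $n$ points in $\mathbb R^{e+1}$ and this value of $Sig$ such that*
$$\text{yes}\ \Rightarrow\ OPT\le\Bigl(1+\frac2{\sqrt\Gamma}\Bigr)Var,\qquad\quad \text{no}\ \Rightarrow\ OPT\ge\frac{\Gamma}{48(t+1)}\,Var.$$

**Proof.** The construction has three steps.

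1. Put $a=2\lceil h\rceil$, $m=n-a$ and $k=2t+2$. Take $A$ and $Var$ from Lemma 3.2.
2. Put $D=(k+m)/\sqrt{km}$. Let $B$ consist of $m$ copies of $(\lceil D\rceil+1,0,\dots,0)$.
3. Let $P=A\cup B$.

We have $2h\le a\le3h\le n/2\le m$ and $k\le\Gamma/50\le h$. Since $n\ge\Gamma^2$,
$$D^2\ge m/k\ge25\Gamma.$$

Consider any set with $a'\ge1$ points of $A$ and $b'\ge1$ points of $B$. The means of its two parts are at least $D$ apart. By (2), its variance is at least
$$\frac{a'b'}{(a'+b')^2}D^2\ \ge\ \min\Bigl\{\frac{a'}{b'},\frac{b'}{a'}\Bigr\}\cdot\frac m{4k}.\tag{3}$$
In particular, $\mathrm{var}(P)\ge a/(4k)\ge1$, so a valid partition always exists.

*Yes-instances.* Take $C$ from Lemma 3.2 and form the clusters $A\setminus C$ and $B\cup C$. Both have at least $h\ge Sig$ points. The first has variance in $[1-\eta^2,1+\eta^2]$.

Since $\|\mu(C)\|\le\eta$, the distance between $\mu(B)$ and $\mu(C)$ lies in $[D,D+3]$. By (2) and $\Gamma\ge200$,
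$$1\le \mathrm{var}(B\cup C)\le\frac{2k}m+\Bigl(1+\frac3D\Bigr)^2\le1+\frac{1.3}{\sqrt\Gamma}.$$
As $Var=1-4\eta^2\ge1-1/(64n)$, both variances lie in $[Var,(1+2/\sqrt\Gamma)Var]$.

*No-instances.* Consider a valid partition. No cluster lies inside $B$, since its variance would be zero. A cluster inside $A$ would equal $A$ by Lemma 3.2, and then all other clusters would lie inside $B$. So every cluster meets both $A$ and $B$.

By averaging, some cluster has $a'/b'\ge a/m$. That cluster also has $b'/a'\ge1/a$. By (3), its variance is at least
$$\frac{\min\{a,m/a\}}{4k}\ge\frac{\Gamma}{24k}=\frac{\Gamma}{48(t+1)},$$
because $a\ge\Gamma$ and $m/a\ge(n/2)/(3h)=\Gamma/6$. The claim follows since $Var\le1$. □

The term $\min\{a,m/a\}$ explains the square root. Either too many points of $A$ are carried to $B$, or a point of $B$ is carried to a cluster too small to absorb it.

**Proof of Theorem 3.1.** Use Lemma 3.3 with $e=1$, adding zero coordinates if $d>2$. For $Sig=\lceil n^\beta\rceil$ we have $\Gamma\ge\frac12n^{\min\{1/2,\,1-\beta\}}$.

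For (a), choose $n$ polynomial in $N$ and large enough that the hypotheses of the lemma hold, $\Gamma^\delta\ge48(t+1)$, and $2/\sqrt\Gamma\le\delta$. The lemma then gives the stated gap.

For (b), suppose that such an algorithm exists. There is a computable function $f$ such that, for all $n\ge f(t)$, the guarantee applies, $\Gamma\ge100(t+1)$, and $g(n)>96(t+1)$. Take $n=\max\{f(t),(N+2)^2\}$.

On a yes-instance, the algorithm returns a valid partition whose largest variance is at most
$$\frac{2\Gamma}{g(n)}Var<\frac{\Gamma}{48(t+1)}Var.$$
On a no-instance, no such partition exists. This decides SIZED SUM in time $f(t)^{O(1)}$ times a polynomial in its length, so FPT = W[1]. □

**Remark (distinct points).** Coinciding points are not essential. Moving each point by at most $\eta^2$ changes the standard deviation of every subset by at most $\eta^2$. All comparisons with $Var$ above have enough slack for this, so Lemma 3.3 also holds with distinct points.

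**Remark (small coordinates).** If the dimension is part of the input, part (a) holds with polynomially bounded integer coordinates. Start from X3C, which is NP-hard even in the planar form [6] used in [8]. Let the $v_i$ be the incidence vectors of the triples, let $\tau$ be the all-ones vector, and let $t=e/3$. Then $M$ is polynomially bounded, and scaling by $8a^2M^2$ makes all coordinates integral.

Range-CDC places no upper bound on cluster sizes. Such a bound would make feasibility itself hard, even for the size range that is free without a variance constraint.

**Corollary 3.4.** *For planar points with binary coordinates, it is NP-complete to decide whether there is a valid partition with all sizes in $[Sig,2Sig-1]$.*

**Proof.** Membership in NP is clear. Apply Lemma 3.2 with $e=1$, $t=N/2$ and $a=2N+4$. Put $P=A$ and $Sig=N+2$. A yes-instance gives two valid clusters of size $Sig$. On a no-instance, the only set with sufficient variance is $A$, which has $2Sig$ points. □

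## 4. ALGORITHM

We now show that Theorem 3.1(b) is tight.

**Theorem 4.1.** *Range-CDC has a deterministic polynomial-time $O(\Gamma)$-approximation algorithm. The constant is absolute, and the dimension may be part of the input.*

Instances with $n<49$ are solved by enumeration, so assume $h\ge7$. Until Section 4.3, suppose that we know a positive number $U\ge OPT$, and choose units so that $U=1$. Then $Var\le1$.

For the analysis, fix an optimal partition and call its parts *reference clusters*. Each reference cluster $O$ has $S(O)\le|O|$. Hence $\mathrm{diam}(O)^2\le2|O|$, and at least half of $O$ lies within $\sqrt2$ of $\mu(O)$.

A set is *heavy* if it has at least $h$ points, and *light* otherwise. Two observations guide the algorithm. A heavy set can absorb an extra $O(n)$ in squared distances and keep variance $O(\Gamma)$. When $h=\sqrt n$, moving a compact light set costs only $O(\Gamma)$ times as much as moving one of its points.

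A set $K$ is *flat* if $\mathrm{var}(K)<Var$. All points of a flat set lie within $\sqrt{|K|}$ of its mean. A flat set is not a union of reference clusters. So some reference cluster *crosses* it, that is, has points both inside and outside it.

The distance between two sets means the smallest distance between their points.

### 4.1 The Frame

Put $R=110\sqrt\Gamma$. A heavy set $H$ with a designated center $c_H\in\mathbb R^d$ is *tame* if:

- (T1) at least $h/2$ of its points lie within $R$ of $c_H$;
- (T2) $\sum_{x\in H}\|x-c_H\|^2\le17R^2|H|$;
- (T3) all its points lie within $450\sqrt n$ of $c_H$.

By Markov's inequality, (T1) and (T2) both follow from
$$\sum_{x\in H}\|x-c_H\|^2\le6000\,\Gamma|H|.\tag{4}$$
In particular, a flat heavy set is tame when centered at its mean.

**Definition 3.** A *frame* is a partition of $P$ into groups such that:

- (F1) every heavy group is tame;
- (F2) every light group satisfies both constraints and has diameter at most $34\sqrt h$;
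- (F3) if a light group exists, then $h=\Gamma$ and every reference cluster $O$ meets a group of size at least $|O|/4$.

A frame can fail to be valid only because some heavy groups are flat. We construct a frame separately for large and small $Sig$.

**Lemma 4.2.** *If $Sig>\sqrt n$, a frame can be computed in polynomial time.*

**Proof.** Here $h=Sig$. Call a point of $P$ *dense* if at least $h/2$ points lie within $\sqrt8$ of it. Choose a maximal set $Q$ of dense points with pairwise distances greater than $12\sqrt\Gamma$. Every reference mean is within $\sqrt2$ of a dense point, and hence within $14\sqrt\Gamma$ of $Q$.

Consider assigning each reference cluster to the point of $Q$ nearest to its mean. We claim that every $c\in Q$ receives a cluster. Otherwise, all reference means are more than $6\sqrt\Gamma$ from $c$. The points within $\sqrt8$ of $c$ are then at least $3\sqrt\Gamma$ from their reference means. This gives $\sum_OS(O)\ge9\Gamma h/2>n$, a contradiction.

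Charge $\|x-c\|^2$ for assigning $x$ to $c$ if $\|x-c\|>28\sqrt\Gamma$, and charge zero otherwise. In the assignment above, a charged point $x\in O$ has $\|x-c\|\le2\|x-\mu(O)\|$. The total charge is therefore at most $4n$.

By minimum-cost flow, we can thus find an assignment of total charge at most $4n$ that gives every $c\in Q$ at least $h$ points. The group $H$ assigned to $c$ satisfies
$$\sum_{x\in H}\|x-c\|^2\le784\Gamma|H|+4n\le788\Gamma|H|.$$
Its points lie within $\max\{28\sqrt\Gamma,2\sqrt n\}$ of $c$. All groups are heavy and tame. □

For small $Sig$ we use the following result.

**Rounding Theorem [10].** *Suppose that job $J$ has length $p(J,H)\ge0$ on machine $H$, and that every allowed pair $(J,H)$ has $p(J,H)\le T'$. If the jobs can be assigned fractionally along allowed pairs with every load at most $T$, then an integral assignment along allowed pairs with every load at most $T+T'$ can be found in polynomial time.*

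**Lemma 4.3.** *If $Sig\le\sqrt n$, a frame can be computed in polynomial time.*

**Proof.** Here $h=\Gamma=\sqrt n$. Put $r=\sqrt{8h}$. Call a reference cluster *wide* if its diameter exceeds $r$. A wide cluster has more than $r^2/2=4h$ points.

*Step 1: Form cells.* Among the balls of radius $r$ centered at remaining points, choose one containing the most remaining points. Remove these points as a *cell*, and repeat. Cells have diameter at most $2r$. Whenever $s$ points remain from a set of diameter at most $r$, the next cell has at least $s$ points.

For a reference cluster $O$, let $Z(O)$ consist of the points of $O$ that are within $\sqrt2$ of $\mu(O)$ and lie in cells of size at least $|O|/4$. Then
$$|Z(O)|\ge|O|/4.\tag{5}$$
Indeed, at least $|O|/2$ points of $O$ are within $\sqrt2$ of $\mu(O)$, and they form a set of diameter at most $r$. While at least $|O|/4$ of them remain, every new cell has size at least $|O|/4$.

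If $O$ is wide, every cell meeting $Z(O)$ is heavy.

*Step 2: Enforce the size constraint.* Call a cell *full* if it has at least $Sig$ points. Attach each other cell to a full cell within distance $r$, if there is one. Each full cell with its attachments is a *block*, of diameter at most $8r$. Each unattached cell that is not full becomes a *job*.

If $O$ is not wide, the first cell that meets $O$ is full, and every cell meeting $O$ is within $r$ of it. Hence all points of $O$ lie in blocks.

*Step 3: Remove light flat blocks.* While two blocks have a union of diameter at most $8r$, merge them. Then call a block *poor* if it is light and flat. Any light flat set has diameter less than $\sqrt{2h}<r$. So two poor blocks are more than $r$ apart, as otherwise they would have been merged.

Attach each poor block to another block within distance $r$, if there is one. That block is not poor. The remaining poor blocks become jobs. Each block that is not poor, together with its attachments, becomes a *group*.

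Every group has at least $Sig$ points and diameter at most $12r\le34\sqrt h$. A group with an attachment has diameter greater than $8r$, since no merge was possible. Thus no light group is flat, and (F2) holds.

Every job $J$ is light and has diameter at most $2r$. It has two further properties.

(i) *$J$ is more than $r$ from every heavy cell.* A heavy cell is full, which settles the jobs of Step 2. It also lies in a block that is not poor, which settles the jobs of Step 3.

(ii) *$J$ contains a point $x_J$ of a wide reference cluster $O_J$.* For Step 2, this holds because all other reference clusters lie in blocks. A job of Step 3 is flat, so a reference cluster crosses it. If that cluster were not wide, another block would be within $r$ of the job.

*Step 4: Assign the jobs.* The machines are the heavy groups. For each heavy group $H$, choose any $c_H\in H$. Put
$$p(J,H)=\frac1{|H|}\sum_{x\in J}\|x-c_H\|^2,$$
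where sizes refer to the groups before assignment. Allow $(J,H)$ if the distance between $J$ and $H$ is at most $\sqrt{8|H|}$. For an allowed pair and $x\in J$,
$$\|x-c_H\|\le2r+\sqrt{8|H|}+12r\le15\sqrt{8|H|}.\tag{6}$$
Hence $p(J,H)\le1800h$.

We exhibit a fractional assignment. For each job $J$ and each $z\in Z(O_J)$, send a fraction $1/|Z(O_J)|$ of $J$ to the group $H$ containing $z$. This group contains the cell of $z$, so it is heavy and $|H|\ge|O_J|/4$. The pair is allowed, since $\|x_J-z\|^2\le2|O_J|\le8|H|$.

By (i), $\|x_J-z\|>r$. Every $x\in J$ therefore satisfies
$$\|x-c_H\|\le2r+\|x_J-z\|+12r\le15\|x_J-z\|.$$
The points $x_J$ belong to disjoint jobs. By (5) and (1), the total load sent through one point $z\in Z(O)\cap H$ is at most
$$\frac4{|O|}\cdot\frac{225h}{|H|}\sum_{x\in O}\|x-z\|^2\ \le\ \frac4{|O|}\cdot\frac{225h}{|H|}\cdot3|O|\ =\ \frac{2700h}{|H|}.$$
Summing over $z\in H$ gives load at most $2700h$.

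The Rounding Theorem now yields an integral assignment with loads at most $4500h$. Add each job to its assigned group. The original points of $H$ contribute at most $(12r)^2|H|=1152h|H|$ to the left side of (4), and its jobs contribute at most $4500h|H|$. Thus (4) holds for the enlarged group. The diameter bound on $H$ and (6) give (T3), so (F1) holds.

Finally, all groups are unions of cells, so (5) gives (F3). □

### 4.2 Solving the Range-CDC Problem

We repair the flat groups in two phases. The first merges groups, and the second exchanges points between them. Whenever a group is flat, we move its center to its mean. This preserves tameness.

**Merging.** Apply the following rules to flat groups $K$ until neither applies.

- *Case a.* If another heavy group $H$ has $\|c_K-c_H\|\le4R$, replace both by $K\cup H$, with center $c_H$.
- *Case b.* If a light group $G$ has a point within $4\sqrt{|K|}$ of $c_K$, replace both by $K\cup G$, with center $c_K$.

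**Lemma 4.4.** *Merging preserves the frame properties. When it stops, every flat group $K$ has a partner, meaning a heavy group $H\ne K$ with $\|c_K-c_H\|\le453\sqrt n$.*

**Proof.** Flat groups are heavy by (F2), so merging creates no light group. It therefore preserves (F2) and (F3).

In Case a, (T1) is inherited from $H$. By (1), the points of $K$ contribute at most $(1+16R^2)|K|\le17R^2|K|$ to (T2). They lie within $\sqrt n+4R\le450\sqrt n$ of $c_H$, which gives (T3).

In Case b, we have $h=\Gamma$ by (F3). Every point of $G$ is within $4\sqrt{|K|}+34\sqrt h\le38\sqrt{|K|}$ of $c_K$, which gives (T3). The sum of squared distances to $c_K$ is at most $|K|+1444h|K|$, which gives (4).

Now let $K$ be flat when merging stops. Take a reference cluster $O$ crossing $K$, with $x\in O\cap K$ and $y\in O\setminus K$. We claim that $O$ meets a heavy group $H\ne K$. This is immediate if the group of $y$ is heavy.

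Otherwise, $\|y-c_K\|>4\sqrt{|K|}$ because Case b does not apply. Hence $\|x-y\|>3\sqrt{|K|}$, and so $|O|>9|K|/2$. By (F3), $O$ meets a group larger than $K$, which proves the claim.

For this group $H$, property (T3) gives
$$\|c_K-c_H\|\le\sqrt n+\mathrm{diam}(O)+450\sqrt n\le453\sqrt n.\qquad\square$$

**Exchanging.** Form the graph on the flat groups in which two groups are adjacent if their centers are within $906\sqrt n$. Choose a maximal matching and *link* each matched pair. Also link each unmatched flat group to one of its partners.

By maximality, the chosen partners are distinct, and none of them is an unmatched flat group. So every group has at most two links, and every flat group has at least one. The distance $\ell$ between two linked centers satisfies
$$4R<\ell\le906\sqrt n,$$
where the first inequality holds because Case a does not apply.

Call a point of a heavy group *inner* if it is within $R$ of the group's center. Across each link, exchange
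$$j=\lceil8n/\ell^2\rceil$$
inner points of one group for $j$ inner points of the other. Perform all exchanges simultaneously, using different points for different links.

**Lemma 4.5.** *The exchanges can be carried out. They produce a valid partition in which every variance is $O(\Gamma)$.*

**Proof.** Since $\ell>4R$ and $h\ge7$, every link has $j\le h/24200+1\le h/6$. By (T1), a linked group has enough inner points for both links, and it retains at least $h/6$ of them. Sizes do not change, so the size constraint holds.

Consider a linked group and one of its links. After the exchanges, the group contains $j$ of its own inner points and $j$ inner points from the other end. The means of these two sets are at least $\ell-2R\ge\ell/2$ apart. By (2) and monotonicity, the new group has
$$S\ge\frac j2\Bigl(\frac\ell2\Bigr)^2\ge n.$$
Its variance is therefore at least $1\ge Var$. Unlinked groups are unchanged and are not flat. So the partition is valid.

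An imported point is within $\ell+R\le2\ell$ of its new center. Each link thus adds at most
$$4j\ell^2\le4(8n+\ell^2)=O(n)$$
to the sum in (T2). Every heavy group $H$ has $n=\Gamma h\le\Gamma|H|$, so by (1) its final variance is $O(\Gamma)$. A light group has variance at most $34^2h=O(\Gamma)$, by (F2) and (F3). □

### 4.3 Runtime Analysis

**Proof of Theorem 4.1.** For a given $U$, the algorithm performs greedy selections, $O(n)$ merges, one maximal matching, and either one minimum-cost flow computation or one application of the Rounding Theorem. It never uses the reference clusters. All centers are input points or means of input points.

In the original units, each threshold test compares a rational number with a rational multiple of $1$ or $\sqrt n$. Such tests can be done exactly, so the running time is polynomial in the input length. If $U\ge OPT$, Lemmas 4.2–4.5 give a valid partition with all variances $O(\Gamma U)$.

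It remains to choose $U$. We have $OPT=0$ exactly when $Var=0$ and every occupied location holds at least $Sig$ points. In that case, group the points by location.

Otherwise, let $\rho$ be the smallest nonzero distance in $P$. Then
$$\rho^2/(2n)\le OPT\le\mathrm{diam}(P)^2.$$
Try all values $U=2^i\rho^2/(2n)$, $i\ge0$, up to $2\,\mathrm{diam}(P)^2$. There are polynomially many. Discard any run in which a step fails or the output is invalid, and return the best remaining partition. One trial has $OPT\le U\le2\,OPT$, so the ratio is $O(\Gamma)$. □

## 5. CONCLUSION

Size and variance behave very differently in Constraint-Driven Clustering. A size constraint alone can always be met within a factor of two. Under an exact variance floor, the best polynomial-time ratio for the largest variance is $\Theta(\min\{\sqrt n,n/Sig\})$. This holds in every dimension $d\ge2$, for binary coordinates and $Sig=\lceil n^\beta\rceil$ with fixed rational $\beta\in[0,1)$, unless FPT = W[1].

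These bounds concern the largest variance, not the total sum of squares minimized in [8]. The constants in our algorithm are large, and its purpose is to show that the lower bound is tight.

Three cases remain open here: points on a line, fixed dimension with polynomially bounded integer coordinates, and algorithms that may miss the variance floor by a fixed percentage.
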